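# Sharp error bounds for the Euler kernel estimator of the invariant density of an elliptic reflected diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a uniformly elliptic diffusion with smooth coefficients, obliquely reflected in a smooth bounded domain, and the kernel estimator of its invariant density computed from $n$ steps of size $h$ of the symmetrized Euler scheme. At interior points we find the exact asymptotic mean square error and prove a central limit theorem. The discretization bias there is $O(h)$, with no loss in the bandwidth. A modified kernel satisfies the same upper bound up to the boundary when the bandwidth exceeds a multiple of $\sqrt h\ln(1/h)$. For any $\eta>0$, a kernel and an extrapolation of high enough order give mean square error $O(n^{-1+\eta})$, uniformly over the points of the closed domain. The proofs rest on an expansion of the invariant density of the scheme to all orders in $\sqrt h$, with an explicit first boundary layer.

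## 1. Introduction and main results.

Throughout, $D\subset\mathbb R^d$ is bounded, open and connected, with $C^\infty$ boundary and inward unit normal $\mathbf n$. The matrix field $\sigma$ and the vector fields $b,V$ are $C^\infty$ on $\bar D$, and

$$a=\sigma\sigma^*\ \text{ is positive definite on }\bar D,\qquad V\cdot\mathbf n>0\ \text{ on }\partial D.\tag{1.1}$$

The reflected diffusion solves

$$dX_t=\sigma(X_t)\,dW_t+b(X_t)\,dt+V(X_t)\,dL_t,\tag{1.2}$$

where $L$ increases only when $X\in\partial D$. Its generator is $\mathcal L=\frac12a:\nabla^2+b\cdot\nabla$, with boundary condition $V\cdot\nabla f=0$. By Cattiaux (1992), its transition density at each positive time is bounded below by a positive constant. It has a unique invariant probability $\mu=p\,dx$, and $p$ is smooth and positive on $\bar D$.

Let $(X_i^h)_{i\ge0}$ be the symmetrized Euler scheme of Bossy, Gobet and Talay (2004), recalled in Section 2. Fix $m\ge1$ and a smooth function $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m-1$. For a bandwidth $0<\delta\le1$, set

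$$\hat p^{\,n,h}(y)=\frac1n\sum_{i=1}^n\kappa(X_i^h),\qquad \kappa(x)=\delta^{-d}K\Big(\frac{y-x}{\delta}\Big).\tag{1.3}$$

Cattiaux, León and Prieur (2017, Theorem 4.4) bound the mean square error of this estimator by a multiple of

$$\frac1{nh\,\delta^{2d}}+\delta^{2m}+\frac{h^{2\gamma}}{\delta^{2(d+5)}},\tag{1.4}$$

where $\gamma<1$ depends on the model. In a second version the last term is $h^{2\gamma'}\delta^{-2d}$, with an exponent $\gamma'<1$ that tends to zero near the boundary. They note that these bounds are not optimal and do not yield a central limit theorem.

To describe our results, put

$$\psi(\delta)=\begin{cases}1&d=1,\\ 1+\ln(1/\delta)&d=2,\\ \delta^{2-d}&d\ge3,\end{cases}\qquad v=\delta^{-d}+\frac{\psi(\delta)}h.\tag{1.5}$$

**Interior points.** For $y\in D$, small $h$ and $\delta$, and $n\ge v$, Theorem 4.7 gives

$$\sup_{x\in\bar D}\mathbb E_x\big|\hat p^{\,n,h}(y)-p(y)\big|^2\le C\Big(\frac1{n\delta^d}+\frac{\psi(\delta)}{nh}+\delta^{2m}+h^2\Big).\tag{1.6}$$

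When $n<v$, the bound (1.4) is itself bounded away from zero. If $h$, $\delta$ and $v/n$ tend to zero, Theorem 4.10 gives an exact equivalent of the error and a central limit theorem, with no relation imposed between $h$ and $\delta$. With Section 5, this shows that no term of (1.6) can be lowered in general.

**Up to the boundary.** Near $\partial D$ the kernel in (1.3) loses mass and must be corrected. With the correction (4.5), the bound (1.6) holds uniformly in $y\in\bar D$ provided $\delta\ge C\sqrt h\ln(1/h)$.

**Almost parametric rates.** For any $\eta>0$, taking $m$ large and combining finitely many step sizes gives mean square error $O(n^{-1+\eta})$ from $O(n)$ Euler steps, uniformly in $y\in\bar D$ (Theorem 4.8). No choice of $m,h,\delta$ brings (1.4) down to $n^{-2/3}$.

The main ingredient is Theorem 3.8. It expands the invariant density $p^h$ of the scheme in uniform norm, to all orders in $\sqrt h$. The error $p^h-p$ is $O(h)$ inside $D$, but in general it has order $\sqrt h$ in a boundary layer of width $\sqrt h$.

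The closest later work is Leimkuhler, Sharma and Tretyakov (2023). For a symmetrized scheme with $\pm1$ increments they prove first order convergence of time averages of smooth observables, and they also construct a second order scheme. Their constants involve derivatives of the observable, and so blow up for a shrinking kernel. For exactly observed diffusions in $\mathbb R^d$, the variance of kernel estimators was studied by Kutoyants (2004), Dalalyan and Reiss (2007), Strauch (2018) and Amorino and Gloter (2022). The last paper obtains the upper bound $v/n$ for $d\ge2$. Error expansions without a boundary go back to Talay and Tubaro (1990), and Pagès and Panloup (2018) use extrapolation to approach the parametric rate for smooth observables in $\mathbb R^d$. A boundary layer for mirror reflection in a half-space appears in the asymptotic analysis of Singer, Schuss, Osipov and Holcman (2008). We know of no earlier uniform expansion of $p^h$, and of no central limit theorem for (1.3).

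Several of our tools are classical. The two-scale ansatz is that of Vishik and Lyusternik (1957). The mixing estimate uses Nash's method, as developed for Markov chains by Diaconis and Saloff-Coste (1996) and for small steps in a domain by Diaconis, Lebeau and Michel (2011). The central limit theorem uses the martingale decomposition of Gordin and Lifšic (1978).

Section 2 analyses one step of the scheme, Section 3 its long time behaviour, and Section 4 the estimators. Section 5 contains explicit examples.

Positive constants $C,c$ may depend on the model, the parameter $R$ below, the kernel, the order of an expansion and any fixed function being expanded. They never depend on $n,h,\delta$ or the starting point. The step $h$ is always sufficiently small.

## 2. Study of one step of the symmetrized Euler scheme.

Write $\varepsilon=\sqrt h$. Let $\gamma_\Sigma$ be the centred Gaussian density with covariance $\Sigma$, and $\varphi$ the standard normal density on $\mathbb R$. Extend $a,b$ to bounded smooth functions on $\mathbb R^d$ with bounded derivatives, keeping $a$ uniformly elliptic.

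Multiplying $V$ by a positive function changes neither $X$ nor the scheme. We therefore assume $V\cdot\mathbf n=(\mathbf n\cdot a\mathbf n)^{1/2}$. For small $r_0$, the map $\Psi(s,r)=s+rV(s)$ is a diffeomorphism from $\partial D\times[-r_0,r_0]$ onto a collar of $\partial D$, in which $D=\{r>0\}$. We use $(s,r)$ as coordinates and write $dx=J\,ds\,dr$. For $d=1$, $ds$ is counting measure and tangential derivatives are absent.

On $\partial D$ we have $\mathbf n=J\nabla r$ and $\nabla r\cdot a\nabla r=1$. Define there

$$\tau=a\nabla r-V,\qquad \alpha=\partial_r(\nabla r\cdot a\nabla r),\qquad \theta=\nabla^2r\,(a\nabla r,a\nabla r).$$

The field $\tau$ is tangent to $\partial D$.

Let $F(s,r)=(s,-r)$. Fix $R>0$ so small that $\{0<d(\cdot,D)\le R\}$ lies in the collar. Given $X^h_i=x$, draw $Y$ with density $g(x,y)=\gamma_{ha(x)}(y-x-hb(x))$. Then $X^h_{i+1}$ equals $Y$ if $Y\in\bar D$, equals $F(Y)$ if $0<d(Y,D)\le R$, and equals $x$ otherwise. The transition kernel is

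$$P(x,dy)=g_F(x,y)\,dy+\rho(x)\,\delta_x(dy),\qquad g_F(x,y)=g(x,y)+\frac{J(Fy)}{J(y)}\,g(x,Fy).\tag{2.1}$$

The last term is present only when $y\in\bar D$ lies in the collar and $d(Fy,D)\le R$. Clearly

$$c\,\varepsilon^{-d}\mathbf 1_{|x-y|\le2\varepsilon}\le g_F(x,y)\le C\varepsilon^{-d},\qquad \rho\le Ce^{-c/h}.\tag{2.2}$$

The action on densities is $P^*u(y)=\int_Dg_F(x,y)u(x)\,dx+\rho(y)u(y)$.

Call $f\in C^\infty(\bar D)$ a *test function* if $\partial_rf=V\cdot\nabla f=0$ on $\partial D$. For such $f$,

$$Pf(x)-f(x)=h\mathcal Lf(x)+O\big(h^2+\varepsilon^3e^{-d(x,\partial D)/\varepsilon}\big).\tag{2.3}$$

Indeed, a smooth compactly supported extension satisfies $\mathbb Ef(Y)=f(x)+h\mathcal Lf(x)+O(h^2)$ and $f(s,-r)-f(s,r)=O(|r|^3)$. Thus $f(X_1^h)-f(Y)$ is $O(|Y-x|^3)$, and it vanishes unless $|Y-x|\ge d(x,\partial D)$.

We now examine the boundary at scale $\varepsilon$. Fix $r_1<r_0$ such that all points with $|r|\le r_1$ are within distance $R$ of $D$. For $|z|,|z'|\le r_1/\varepsilon$ and $\phi\in C^\infty(\partial D)$, put

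$$H^\varepsilon(z,z')\phi(s)=\varepsilon J(s,\varepsilon z)\int_{\partial D}g\big((s',\varepsilon z'),(s,\varepsilon z)\big)\,\phi(s')\,ds'.$$

If the starting point has density $U(s,r/\varepsilon)$ with respect to $ds\,dr$, the density of $Y$ at $(s,\varepsilon z)$ with respect to the same measure is $\int H^\varepsilon(z,z')U(\cdot,z')(s)\,dz'$.

**Lemma 2.4.** *There are differential operators $H_j(z,z')$ on $\partial D$ such that, for every $N$,*

$$\Big|H^\varepsilon(z,z')\phi-\sum_{j=0}^N\varepsilon^jH_j(z,z')\phi\Big|\le C\varepsilon^{N+1}(1+|z|)^{N+1}e^{-c(z-z')^2}\|\phi\|_{C^{N+1}}.\tag{2.5}$$

*Their coefficients are $\varphi(z-z')$ times polynomials in $(z,z')$ depending smoothly on $s$. With $\varphi$ and its derivatives evaluated at $z-z'$,*

$$H_0\phi=\varphi\,\phi,\qquad H_1\phi=\varphi'\,\big(\operatorname{div}_{\partial D}(\phi\tau)-\phi\,\mathcal Lr\big)+\tfrac12\big(\alpha z'\varphi''-\theta\varphi'''\big)\phi.\tag{2.6}$$

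*Proof.* Use a finite atlas of $\partial D$. In a chart around $s$, write $s'=s-\varepsilon t$ and $\xi=(t,z-z')$. Put $y=\Psi(s,\varepsilon z)$ and $x=\Psi((s,\varepsilon z)-\varepsilon\xi)$. Then

$$\varepsilon^dg(x,y)=\gamma_{a(x)}\big(\Xi\xi-\varepsilon b(x)\big),\qquad \Xi=\int_0^1D\Psi\big((s,\varepsilon z)-\lambda\varepsilon\xi\big)\,d\lambda.$$

For $|\varepsilon\xi|\le c_0$, with $c_0$ small, we have $|\Xi\xi|\ge c|\xi|$. This remains true if $\varepsilon$ is decreased with $(s,z,\xi)$ fixed. The integrand of $H^\varepsilon$ in the variable $t$ is therefore smooth in $\varepsilon$, and its $j$-th derivative is bounded by $C(1+|z|)^je^{-c|\xi|^2}\|\phi\|_{C^j}$.

Apply Taylor's formula at $\varepsilon=0$ and integrate in $t$. The remaining part of $\partial D$, and the tails $|\varepsilon\xi|>c_0$ of the Taylor terms, contribute $O(e^{-c/h})\|\phi\|_{C^N}$. This is absorbed in (2.5), because $|z-z'|\le2r_1/\varepsilon$.

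Each Taylor coefficient is a combination of derivatives of $\phi$ at $s$, multiplied by polynomials in $(z,\xi)$ and by the Gaussian density of $D\Psi(s,0)^{-1}\mathcal N(0,a(s))$. The last coordinate of this Gaussian vector has variance $\nabla r\cdot a\nabla r=1$, and the conditional moments of the other coordinates are polynomials in it. This gives the form of $H_j$ and the value of $H_0$. By uniqueness of asymptotic expansions, the $H_j$ do not depend on the chart.

To identify $H_1$, fix $z'$ and $f\in C_c^\infty(\partial D\times\mathbb R)$. We have

$$\iint f(s,z)\,H^\varepsilon(z,z')\phi(s)\,ds\,dz=\int\phi(s')\,\mathbb E_{(s',\varepsilon z')}f\big(s(Y),r(Y)/\varepsilon\big)\,ds'.$$

Write $Y=x+\varepsilon\eta+hb(x)$ with $\eta\sim\mathcal N(0,a(x))$, and set $Z=\nabla r(x)\cdot\eta$. Then $Z$ has variance $1+\varepsilon\alpha z'+O(h)$, and to first order

$$r(Y)/\varepsilon=z'+Z+\varepsilon\big(b\cdot\nabla r+\tfrac12\nabla^2r(\eta,\eta)\big),\qquad s(Y)=s'+\varepsilon\,Ds\,\eta.$$

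At $\varepsilon=0$ we have $\mathbb E[\eta\mid Z]=Z(V+\tau)$, $Ds\,(V+\tau)=\tau$, and $\mathbb E[\nabla^2r(\eta,\eta)\mid Z]=a:\nabla^2r+\theta(Z^2-1)$. So the coefficient of $\varepsilon$ in the expectation is

$$\mathbb E\Big[\Big(Z\,\tau\cdot\nabla_sf+\big(\mathcal Lr+\tfrac\theta2(Z^2-1)\big)\partial_zf+\tfrac\alpha2z'\,\partial_z^2f\Big)(s',z'+Z)\Big],$$

with $Z$ standard normal. Integration by parts gives (2.6). ∎

Let $\mathcal S$ be the space of functions $q(s,z)$ on $\partial D\times[0,\infty)$ whose tangential derivatives of every order, including order zero, are continuous and $O(e^{-\lambda z})$ for every $\lambda<2$. For $q\in\mathcal S$, set

$$\bar q(s)=\int_0^\infty q(s,z)\,dz,\qquad \langle q\rangle=\int_{\partial D}\bar q\,ds,\qquad [q]=\mathbf 1_{\{0\le r<r_1\}}\,J^{-1}q(s,r/\varepsilon).$$

**Proposition 2.7.** *There are differential operators $M_j$ with smooth coefficients, and linear maps $B_j:C^\infty(\bar D)\to\mathcal S$ and $T_j:\mathcal S\to\mathcal S$, such that for $u\in C^\infty(\bar D)$, $q\in\mathcal S$ and every $N$, uniformly on $\bar D$,*

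$$P^*u=u+\sum_{j=1}^N\varepsilon^j\big(M_ju+[B_ju]\big)+O(\varepsilon^{N+1}),\qquad P^*[q]=\sum_{j=0}^N\varepsilon^j[T_jq]+O(\varepsilon^{N+1}).\tag{2.8}$$

*Here $M_j=0$ for odd $j$, and $M_2$ is the formal adjoint $\mathcal L^*$. The function $T_0q$ is the convolution in $z$ of $\varphi$ with the even extension of $q$. Finally,*

$$B_1u=w_1(\varphi_1-\varphi)-\theta w_0\varphi''+2\,\overline{B_1u}\;\varphi,\tag{2.9}$$

*where $w_0=Ju$ and $w_1=\partial_r(Ju)$ are evaluated at $r=0$, and $\varphi_1(z)=2\int_0^\infty t\varphi(z+t)\,dt$.*

*Proof.* At $y=(s,\varepsilon z)$ with $0\le\varepsilon z<r_1$, (2.1) gives

$$J\,P^*[q]=\int_0^{r_1/\varepsilon}\big(H^\varepsilon(z,z')+H^\varepsilon(-z,z')\big)q(\cdot,z')\,dz'+O(e^{-c/h}).$$

Define $T_jq$ by replacing $H^\varepsilon$ with $H_j$ and integrating over $[0,\infty)$. By Lemma 2.4, $T_jq\in\mathcal S$. The remainder is uniformly $O(\varepsilon^{N+1})$, since $(1+z)^{N+1}\int_0^\infty e^{-c(z-z')^2-z'}dz'$ is bounded. At all other points of $\bar D$, $P^*[q]=O(e^{-c/\varepsilon})$. This proves the second expansion.

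Extend $u$ to an element of $C_c^\infty(\mathbb R^d)$ and put

$$I_\varepsilon(y)=\int_{\mathbb R^d}g(x,y)u(x)\,dx=\int u(y-\varepsilon\xi)\,\gamma_{a(y-\varepsilon\xi)}\big(\xi-\varepsilon b(y-\varepsilon\xi)\big)\,d\xi.$$

The last integral is a smooth even function of $\varepsilon$. Its Taylor coefficients define $M_ju$, and testing against smooth functions gives $M_2=\mathcal L^*$.

Outside $\{0\le r<r_1\}$, the difference $P^*u-I_\varepsilon$ is $O(e^{-c/h})$. Inside, up to an error of that order,

$$J(P^*u-I_\varepsilon)=\int_0^{r_1/\varepsilon}\Big(H^\varepsilon(-z,t)(Ju)(\cdot,\varepsilon t)-H^\varepsilon(z,-t)(Ju)(\cdot,-\varepsilon t)\Big)dt.$$

Expand $H^\varepsilon$ by Lemma 2.4 and $Ju$ by Taylor's formula in $r$. Every term, including the remainder, carries a factor $e^{-c(z+t)^2}$. The terms of order zero cancel, and the others define $B_ju\in\mathcal S$.

By (2.6), $H_1(z,-t)=-H_1(-z,t)$. Hence

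$$B_1u=2\int_0^\infty\big(H_1(-z,t)w_0+t\varphi(z+t)w_1\big)dt=w_1\varphi_1-\theta w_0\varphi''+\lambda(s)\varphi$$

for some function $\lambda$. The integrals of $\varphi_1,\varphi'',\varphi$ over $[0,\infty)$ are $\frac12,0,\frac12$. This determines $\lambda$ and gives (2.9). ∎

Since $a\mathbf n=J(V+\tau)$, the divergence theorem and an integration by parts on $\partial D$ give, for every test function $f$,

$$\int_D(u\mathcal Lf-f\mathcal L^*u)=\int_{\partial D}f\,\beta(u),\qquad \beta(u)=\mathbf n\cdot\big(\tfrac12\operatorname{div}(au)-bu\big)+\tfrac12\operatorname{div}_{\partial D}(Ju\tau).\tag{2.10}$$

**Lemma 2.11.** *For $u\in C^\infty(\bar D)$ and $q\in\mathcal S$:*

*(i) $\overline{B_1u}=\beta(u)$, $\overline{B_2u}=0$ and $\overline{T_1q}=0$;*

*(ii) $\int_DM_{j+1}u+\langle B_ju\rangle=0$ and $\langle T_jq\rangle=0$ for every $j\ge1$.*

*Proof.* A test function satisfies $f(s,r)=f(s,0)+O(r^2)$, so $\int_Df[q]=\varepsilon\int_{\partial D}f\bar q+O(\varepsilon^3)$. Insert (2.8) and (2.3) in the identity $\int f(P^*u-u)=\int u(Pf-f)$. We obtain

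$$\varepsilon^2\int_Df\mathcal L^*u+\varepsilon^2\int_{\partial D}f\,\overline{B_1u}+\varepsilon^3\int_{\partial D}f\,\overline{B_2u}=\varepsilon^2\int_Du\mathcal Lf+O(\varepsilon^4).$$

Since $\overline{T_0q}=\bar q$, the same identity for $[q]$ gives $\varepsilon^2\int_{\partial D}f\,\overline{T_1q}=O(\varepsilon^3)$. The boundary values of $f$ are arbitrary smooth functions, so (i) follows from (2.10).

For (ii), integrate (2.8) over $D$. The operator $P^*$ preserves mass, and $\int_D[q]=\varepsilon\langle q\rangle+O(e^{-c/\varepsilon})$. Comparing powers of $\varepsilon$ gives the result. ∎

## 3. Long time behaviour.

### 3.1. Almost invariant densities.

We solve two linear problems alternately, one in $D$ and one in the boundary layer.

**Lemma 3.1.** *Let $f_1\in C^\infty(\bar D)$ and $f_2\in C^\infty(\partial D)$ satisfy $\int_Df_1+\int_{\partial D}f_2=0$. The problem $\mathcal L^*u=f_1$, $\beta(u)=f_2$ has a unique solution $u\in C^\infty(\bar D)$ with prescribed integral. The solutions of the homogeneous problem are the multiples of $p$.*

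*Proof.* We use the Schauder theory of the oblique derivative problem (Gilbarg and Trudinger (2001), Section 6.7). A uniformly elliptic operator with smooth coefficients, paired with a smooth first order boundary operator transversal to $\partial D$, is Fredholm of index zero from $C^{2,1/2}(\bar D)$ to $C^{0,1/2}(\bar D)\times C^{1,1/2}(\partial D)$. Solutions with smooth data are smooth.

Apply this first to $f-\mathcal Lf=\phi$, $V\cdot\nabla f=0$. By Itô's formula, any solution equals $\mathcal R\phi(x)=\int_0^\infty e^{-t}\mathbb E_x\phi(X_t)\,dt$. Solutions are thus unique, and hence exist for every smooth $\phi$.

The theory also applies to $(\mathcal L^*,\beta)$, since the principal part of $\beta$ is $\frac12(a\mathbf n+J\tau)\cdot\nabla$. If $u$ is in its kernel, (2.10) gives $\int u\phi=\int u\,\mathcal R\phi$. The Markov kernel $\mathcal R$ satisfies Doeblin's condition, so $u$ is a multiple of $p$. On the other hand, (2.10) with $f=1$ puts the range inside the hyperplane $\int f_1+\int f_2=0$. The index being zero, the kernel is $\mathbb Rp$ and the range is this hyperplane. ∎

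We use the convention $\hat f(\xi)=\int e^{-i\xi\cdot z}f(z)\,dz$, and extend elements of $\mathcal S$ evenly in $z$.

**Lemma 3.2.** *If $f\in\mathcal S$ and $\bar f=0$, then $\hat q=\hat f/(1-e^{-\xi^2/2})$ defines $q\in\mathcal S$ with $(I-T_0)q=f$.*

*Proof.* The function $\hat f(s,\cdot)$ is holomorphic in $|\operatorname{Im}\xi|<2$ and bounded on smaller strips. It is even and vanishes at zero, hence vanishes there to second order. The only zero of $e^{\xi^2/2}-1$ in $|\operatorname{Im}\xi|<\sqrt{2\pi}$ is the double zero at the origin. So $\hat q-\hat f=\hat f/(e^{\xi^2/2}-1)$ is holomorphic in $|\operatorname{Im}\xi|<2$, with Gaussian decay in $\operatorname{Re}\xi$. Shifting the contour in the inversion formula gives the required decay of $q-f$. The same argument applies to tangential derivatives. ∎

**Proposition 3.3.** *There are $p_k\in C^\infty(\bar D)$ and $q_k\in\mathcal S$, with $p_0=p$, $q_0=0$ and $p_1=0$, such that $u_N=\sum_{k=0}^N\varepsilon^k(p_k+[q_k])$ satisfies, for every $N$,*

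$$\|P^*u_N-u_N\|_\infty=O(\varepsilon^{N+1}),\qquad \int_Du_N=1+O(\varepsilon^{N+1}).$$

*Moreover, with $Jp$ and its derivative evaluated at $r=0$,*

$$q_1=\partial_r(Jp)\,\Lambda_1+\theta Jp\,\Lambda_2,\qquad \hat\Lambda_1=\frac2{\xi^2}-\frac1{e^{\xi^2/2}-1},\qquad \hat\Lambda_2=\frac{\xi^2}{e^{\xi^2/2}-1}.\tag{3.4}$$

*Proof.* By (2.8), it suffices to solve, for all $k\ge0$,

$$\mathcal L^*p_k=-\sum_{j=2}^{k+1}M_{j+1}p_{k+1-j},\tag{3.5}$$

$$(I-T_0)q_{k+1}=B_1p_k+f_k,\qquad f_k=\sum_{j=2}^{k+1}B_jp_{k+1-j}+\sum_{j=1}^kT_jq_{k+1-j},\tag{3.6}$$

with $\int p_0=1$ and $\int p_k=-\langle q_{k-1}\rangle$ for $k\ge1$.

Suppose $p_0,\dots,p_{k-1}$ and $q_0,\dots,q_k$ are known. Add to (3.5) the boundary condition $\beta(p_k)=-\bar f_k$. The data are compatible by Lemma 2.11(ii), so Lemma 3.1 provides $p_k$. By Lemma 2.11(i), the right side of (3.6) then has zero integral in $z$, and Lemma 3.2 provides $q_{k+1}$.

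For $k=0$ we obtain $p_0=p$. For $k=1$ all data vanish, because $M_3=0$, $\overline{B_2p}=\overline{T_1q_1}=0$ and $q_0=0$. Hence $p_1=0$.

Finally, the even extension of $\varphi_1$ has second derivative $2\varphi-2\delta_0$, so $\hat\varphi_1=2(1-e^{-\xi^2/2})/\xi^2$. Now (3.4) follows from (2.9) and $\beta(p)=0$. ∎

### 3.2. Mixing and the invariant density of the scheme.

Norms without further indication refer to Lebesgue measure on $D$, and $\|\cdot\|_\infty$ is the supremum on $\bar D$.

**Lemma 3.7.** *Let $Q(x,dy)=k(x,y)\,dy+\rho(x)\delta_x(dy)$ be a Markov kernel on $\bar D$ with $\rho\le\frac14$ and*

$$c_0\varepsilon^{-d}\mathbf 1_{|x-y|\le2\varepsilon}\le k(x,y)\le C_0\varepsilon^{-d}.$$

*Suppose $Q$ has an invariant probability $\nu$ with density between $c_0$ and $C_0$. Then, for $j\ge1$ and bounded $f$,*

$$\|Q^jf-\nu(f)\|_\infty\le C\omega_j\|f\|_1+2\cdot4^{-j}\|f\|_\infty,\qquad \omega_j=(jh)^{-d/2}e^{-cjh},$$

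*where $C,c$ depend only on $D,c_0,C_0$.*

*Proof.* Put

$$\mathcal E(f)=\varepsilon^{-d}\iint_{D\times D}\mathbf 1_{|x-y|<\varepsilon}\big(f(x)-f(y)\big)^2dx\,dy.$$

The lower bound on $k$ and the estimate $|D\cap B(y,\varepsilon)|\ge c\varepsilon^d$ give

$$\nu(f^2)-\nu\big((Qf)^2\big)=\tfrac12\iiint\big(f(y)-f(z)\big)^2Q(x,dy)Q(x,dz)\,\nu(dx)\ge c\,\mathcal E(f).$$

Take a smooth $\phi\ge0$, supported in the unit ball and positive at the origin. Let $f_\varepsilon(x)$ be the average of $f$ over $D$ with weight $\phi((x-\cdot)/\varepsilon)$. The normalized weight is $O(\varepsilon^{-d})$. Its gradient in $x$ is $O(\varepsilon^{-d-1})$ and has integral zero. By Cauchy–Schwarz,

$$\|f_\varepsilon\|_1\le C\|f\|_1,\qquad \|f-f_\varepsilon\|_2^2+h\|\nabla f_\varepsilon\|_2^2\le C\mathcal E(f).$$

For $u$ of integral zero on $D$, the Poincaré and Nash inequalities read $\|u\|_2\le C\|\nabla u\|_2$ and $\|u\|_2^{2+4/d}\le C\|\nabla u\|_2^2\|u\|_1^{4/d}$. Apply them to $f_\varepsilon$ minus its mean. If $\nu(f)=0$ and $\|f\|_1\le C$, we get

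$$\nu(f^2)\le C\mathcal E(f)/h,\qquad \nu(f^2)\le C\mathcal E(f)+C\big(\mathcal E(f)/h\big)^{d/(d+2)}.$$

Assume also $\|f\|_\infty\le C\varepsilon^{-d}$, and let $y_j=\nu((Q^jf)^2)$. Since $Q$ contracts $L^1(\nu)$ and $y_j\le C\varepsilon^{-d}$, the preceding inequalities give

$$y_{j+1}\le y_j-ch\big(y_j+y_j^{1+2/d}\big).$$

Thus $y_{j+1}^{-2/d}\ge y_j^{-2/d}+ch$ and $y_{j+1}\le e^{-ch}y_j$. Using these on the first and second halves of the steps respectively, we find $y_j\le C\omega_{j+1}$.

The adjoint of $Q$ in $L^2(\nu)$ satisfies the same hypotheses almost everywhere, with other constants. By Cauchy–Schwarz, $Z_jf=Q^jf-\nu(f)$ therefore satisfies

$$|\nu(f_1\,Z_jf_2)|\le C\omega_{j+1}\quad\text{whenever }\|f_i\|_1\le C,\ \|f_i\|_\infty\le C\varepsilon^{-d}.$$

Let $\mathcal A$ be the integral operator with kernel $k$. Take $f_1=k(x,\cdot)/(d\nu/dy)$ and $f_2=\mathcal Af$ with $\|f\|_1\le1$. This gives $\|\mathcal AZ_j\mathcal A\|_{1\to\infty}\le C\omega_{j+1}$.

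It remains to treat the atom. We have $\mathcal AZ_j=\mathcal AZ_{j-1}\mathcal A+\mathcal AZ_{j-1}\rho$ and $\|\mathcal AZ_0\|_{1\to\infty}\le C\omega_1$. Since $\sum_{i<j}4^{-i}\omega_{j-i}\le C\omega_j$, iteration gives $\|\mathcal AZ_j\|_{1\to\infty}\le C\omega_{j+1}$. Iterating $Z_jf=\mathcal AZ_{j-1}f+\rho Z_{j-1}f$ finishes the proof. ∎

The lemma cannot yet be applied to $P$, because we have no bounds on its invariant density that are uniform in $h$. We first apply it to a nearby kernel for which $u_N$ is exactly invariant.

**Theorem 3.8.** *For small $h$, the scheme has a unique invariant probability $\mu^h$. It has a density with $P^*p^h=p^h$ everywhere on $\bar D$ and $c\le p^h\le C$. For every $N\ge1$,*

$$\Big\|p^h-p-\sum_{k=2}^Nh^{k/2}p_k-\sum_{k=1}^Nh^{k/2}[q_k]\Big\|_\infty\le C_Nh^{(N+1)/2}.\tag{3.9}$$

*For $j\ge1$ and bounded $f$,*

$$\|P^jf-\mu^h(f)\|_\infty\le C(jh)^{-d/2}e^{-cjh}\|f\|_1+2\cdot4^{-j}\|f\|_\infty.\tag{3.10}$$

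*Proof.* Let $N\ge2$ and $\nu=u_N/\int u_N$. We identify densities with measures. For small $h$ we have $c\le\nu\le C$ and $|P^*\nu-\nu|\le\eta\nu$, with $\eta=C\varepsilon^{N+1}$. Hence

$$\nu'=\eta^{-1}\big(\nu-(1-\eta)P^*\nu\big)$$

is a probability density bounded by $2\nu$. The kernel $Q(x,dy)=(1-\eta)P(x,dy)+\eta\nu'(y)\,dy$ preserves $\nu$, and by (2.2) it satisfies the hypotheses of Lemma 3.7.

Let $j_0=\lceil t_0/h\rceil$, with $t_0$ a large constant. By that lemma and the bound $\|P^{j_0}f-Q^{j_0}f\|_\infty\le2j_0\eta\|f\|_\infty$, for small $h$,

$$\|P^{j_0}f-\nu(f)\|_\infty\le\tfrac14\|f\|_\infty.$$

So $P^{j_0}$ contracts the total variation norm of measures of mass zero by a factor $\frac14$. This gives existence and uniqueness of $\mu^h$, together with

$$\|\mu^h-\nu\|_{TV}\le\tfrac43\|\nu P^{j_0}-\nu\|_{TV}\le\tfrac43j_0\eta\le C\varepsilon^{N-1}.$$

By invariance, $\mu^h$ has density $p^h=(1-\rho)^{-1}\int g_F(x,\cdot)\,\mu^h(dx)$, and

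$$(1-\rho)(p^h-\nu)=\int g_F(x,\cdot)\,(\mu^h-\nu)(dx)+P^*\nu-\nu.$$

It follows from (2.2) that $\|p^h-u_N\|_\infty\le C\varepsilon^{N-1-d}$. Apply this with $N+d+2$ in place of $N$ and discard the terms of order greater than $N$. This proves (3.9), and hence $c\le p^h\le C$, for small $h$. By boundedness, enlarging $C_N$ makes the range of $h$ independent of $N$. Lemma 3.7 now applies to $P$ itself and gives (3.10). ∎

**Corollary 3.11.** *For all $y\in\bar D$,*

$$|p^h(y)-p(y)|\le C\big(h+\sqrt h\,e^{-c\,d(y,\partial D)/\sqrt h}\big),$$

*and consequently $\|p^h-p\|_1\le Ch$. On $\partial D$, with $\zeta$ the Riemann zeta function,*

$$p^h=p+\sqrt{\frac h{2\pi}}\Big(|\zeta(\tfrac12)|\,\frac{\partial_r(Jp)}J+\zeta(\tfrac32)\,\theta p\Big)+O(h).\tag{3.12}$$

*Proof.* Take $N=1$ in (3.9) and use (3.4). In $\Lambda_i(0)=\pi^{-1}\int_0^\infty\hat\Lambda_i$, substitute $t=\xi^2/2$. The classical formulas

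$$\int_0^\infty\Big(\frac1t-\frac1{e^t-1}\Big)\frac{dt}{\sqrt t}=\sqrt\pi\,|\zeta(\tfrac12)|,\qquad \int_0^\infty\frac{\sqrt t\,dt}{e^t-1}=\frac{\sqrt\pi}2\,\zeta(\tfrac32)$$

give $\Lambda_1(0)=|\zeta(\frac12)|/\sqrt{2\pi}$ and $\Lambda_2(0)=\zeta(\frac32)/\sqrt{2\pi}$. ∎

The number $\Lambda_1(0)\approx0.5826$ is also the constant in the corrected diffusion approximation of Siegmund (1979).

## 4. Error estimates.

### 4.1. Bounded observables.

For bounded $f$, set $\tilde f=f-\mu^h(f)$ and $Gf=\sum_{j\ge0}P^j\tilde f$. Then $(I-P)Gf=G(I-P)f=\tilde f$.

**Lemma 4.1.** *If $0<\delta\le1$, $\|f\|_1\le1$ and $\|f\|_\infty\le\delta^{-d}$, then $\|Gf\|_\infty\le Cv$. In particular, $\|Gf\|_\infty\le C\|f\|_\infty/h$ for every bounded $f$.*

*Proof.* Each term of the series is bounded by $2\delta^{-d}$. Using also (3.10),

$$\|Gf\|_\infty\le C\delta^{-d}+\frac Ch\int_0^\infty\min\big(\delta^{-d},t^{-d/2}e^{-ct}\big)\,dt\le Cv.$$

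The last assertion is the case $\delta=1$. ∎

Partial sums of the series $Gf$ are bounded by $2\|Gf\|_\infty$. Expanding the square and using the Markov property, we get

$$\mathbb E_x\Big(\sum_{i=1}^n\tilde f(X_i^h)\Big)^2\le4\|Gf\|_\infty\sum_{i=1}^n\mathbb E_x|\tilde f(X^h_i)|\le8\|Gf\|_\infty\Big(n\,\mu^h(|f|)+\big\|G|f|\big\|_\infty\Big).\tag{4.2}$$

Combining this with Corollary 3.11 gives the following result, which is trivial when $nh<1$. It requires no regularity of the observable.

**Theorem 4.3.** *For every bounded Borel function $f$,*

$$\sup_{x\in\bar D}\mathbb E_x\Big|\frac1n\sum_{i=1}^nf(X_i^h)-\mu(f)\Big|^2\le C\|f\|_\infty^2\Big(\frac1{nh}+h^2\Big).$$

### 4.2. Kernel estimation up to the boundary.

Fix $A\ge1$. A Borel function $\kappa$ on $\bar D$ is a *weight at $y\in\bar D$* if

$$|\kappa|\le A\delta^{-d}\mathbf 1_{B(y,A\delta)},\qquad \int_D\kappa f=f(y)\ \text{ for all polynomials $f$ of degree less than }m.\tag{4.4}$$

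Every weight defines an estimator by the first formula in (1.3). For large $A$, the ordinary kernel in (1.3) is a weight whenever $d(y,\partial D)\ge\delta$.

Here is a weight that avoids the boundary layer. For small $\delta$, every $y\in\bar D$ admits a point $y'\in D$ with $|y-y'|\le2\delta$ and $d(y',\partial D)\ge2\delta$. Take $y'=y$ when possible. The *inner weight* is

$$\kappa(x)=\sum_{j<m}\frac1{j!}\big((y-y')\cdot\nabla_z\big)^j\Big[\delta^{-d}K\Big(\frac{z-x}\delta\Big)\Big]_{z=y'}.\tag{4.5}$$

It evaluates at $y$ the Taylor polynomial at $y'$ of the ordinary estimator. It satisfies (4.4) with $A$ independent of $y$ and $\delta$, and it vanishes within distance $\delta$ of $\partial D$.

For any weight, Lemma 4.1 and (4.2) give

$$\mathbb E_x\big|\hat p^{\,n,h}(y)-\mu^h(\kappa)\big|^2\le C\big(v/n+v^2/n^2\big).\tag{4.6}$$

**Theorem 4.7.** *Let $\kappa$ be a weight at $y\in\bar D$, and let $d_\kappa$ be the distance from its support to $\partial D$. For small $h$, $0<\delta\le1$ and $n\ge v$,*

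$$\sup_{x\in\bar D}\mathbb E_x\big|\hat p^{\,n,h}(y)-p(y)\big|^2\le C\Big(\frac1{n\delta^d}+\frac{\psi(\delta)}{nh}+\delta^{2m}+h^2+\frac{h^2}{h+\delta^2}\,e^{-c\,d_\kappa/\sqrt h}\Big).$$

*The constants depend on the weight only through $A$ and $m$, and do not depend on $y$. In particular, (1.6) holds in both of the following cases:*

*(i) for the ordinary kernel, uniformly on each compact subset of $D$, when $h$ and $\delta$ are small;*

*(ii) for the inner weight, uniformly on $\bar D$, when $\delta$ is small and $\delta\ge c^{-1}\sqrt h\ln(1/h)$.*

*Proof.* By (4.6), only the bias remains to be estimated. Extend $p$ smoothly to $\mathbb R^d$. Taylor's formula and (4.4) give $|\int\kappa p-p(y)|\le C\delta^m$. By Corollary 3.11 and integration in the collar coordinates,

$$\Big|\int\kappa\,(p^h-p)\Big|\le Ch+C\varepsilon\int|\kappa(z)|\,e^{-c\,d(z,\partial D)/\varepsilon}dz\le Ch+C\varepsilon\min(1,\varepsilon/\delta)\,e^{-c\,d_\kappa/(2\varepsilon)}.$$

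Squaring gives the bound. Its last term is at most $h^2$ when $d_\kappa\ge c^{-1}\sqrt h\ln(1/h)$, which proves (i) and (ii). ∎

Since the inner weight barely sees the terms $[q_k]$, the bias can be reduced by extrapolation. For $\ell\ge1$, let $c_1,\dots,c_\ell$ solve

$$\sum_{i=1}^\ell c_i=1,\qquad \sum_{i=1}^\ell c_i\,i^{-k}=0\quad(2\le k\le\ell).$$

This system is invertible, because a nonzero polynomial with at most $\ell$ monomials has at most $\ell-1$ positive roots. Using the inner weight, set

$$\check p(y)=\sum_{i=1}^\ell c_i\,\hat p^{\,n,h/i^2}(y).$$

The $\ell$ chains may have any starting points and any dependence on one another.

**Theorem 4.8.** *For small $h$ and $\delta$, and $n\ge v$,*

$$\sup_{y\in\bar D}\mathbb E|\check p(y)-p(y)|^2\le C\big(v/n+\delta^{2m}+h^{\ell+1}+e^{-c\delta/\sqrt h}\big).$$

*If $m\ge\ell+2$ and*

$$\vartheta=\Big(1+\frac1{\ell+1}+\frac{(d-2)_+}{2m}\Big)^{-1},\qquad h=n^{-\vartheta/(\ell+1)},\qquad \delta=n^{-\vartheta/(2m)},$$

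*this error is $O(n^{-\vartheta})$ for $d\ne2$ and $O(n^{-\vartheta}\ln n)$ for $d=2$. The exponent $\vartheta$ tends to $1$ as $\ell,m\to\infty$.*

*Proof.* Minkowski's inequality and (4.6) control the random part. Apply (3.9) with $N=\ell$ to each step size $h/i^2$. The terms $p_2,\dots,p_\ell$ cancel, and $\int\kappa[q_k]=O(e^{-c\delta/\varepsilon})$. This proves the first bound.

With the stated parameters, $\delta^2/h$ is a positive power of $n$. The exponential term is therefore negligible, and $v\le2\psi(\delta)/h$. Substitution gives the rate. ∎

### 4.3. Exact asymptotics at interior points.

Fix $y\in D$ and use the ordinary kernel (1.3). In this subsection constants may depend on $y$. Define

$$S^2=\begin{cases}\displaystyle\frac{p(y)}{(2\pi)^d}\int_{|\xi|\ge1}|\hat K(\delta\xi)|^2\coth\Big(\frac h4\,\xi\cdot a(y)\xi\Big)d\xi&d\ge2,\\[3mm] \displaystyle\frac{p(y)}\delta\int K^2+\frac{4p(y)^2}h\int_D\frac{\Theta^2}{ap}&d=1,\end{cases}\tag{4.9}$$

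where $\Theta(x)=\mathbf 1_{x>y}-\mu((-\infty,x])$. Since $\coth t\asymp1+1/t$ and $\hat K(0)=1$, we have $S^2\asymp v$ for small $\delta$.

By (3.9), the bias $\mathsf b=\mu^h(\kappa)-p(y)$ satisfies, as $h,\delta\to0$,

$$\mathsf b=\frac{(-\delta)^m}{m!}\int K(z)\,\nabla^mp(y)(z,\dots,z)\,dz+h\,p_2(y)+o(\delta^m+h).$$

**Theorem 4.10.** *Let $y\in D$, and suppose $h\to0$, $\delta\to0$ and $v/n\to0$. For arbitrary starting points,*

$$\mathbb E_x\big|\hat p^{\,n,h}(y)-p(y)\big|^2\sim\frac{S^2}n+\mathsf b^2,\qquad \frac{\sqrt n}S\big(\hat p^{\,n,h}(y)-p(y)-\mathsf b\big)\Longrightarrow\mathcal N(0,1).$$

*The centring $\mathsf b$ can be omitted if $n(\delta^{2m}+h^2)/v\to0$.*

*Proof. Step 1: reduction to a variance computation.* Let $U=G\kappa$, so that $\|U\|_\infty\le Cv$. Then

$$\sum_{i=1}^n\tilde\kappa(X^h_i)=\mathcal M_n+O(v),\qquad \mathcal M_n=\sum_{i=1}^n\big(U(X^h_i)-PU(X^h_{i-1})\big).$$

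The martingale $\mathcal M$ has bracket $\langle\mathcal M\rangle_n=\sum_{i=0}^{n-1}\Gamma(X^h_i)$, where

$$0\le\Gamma=P(U^2)-(PU)^2=(P-I)(U^2)+\tilde\kappa(2U-\tilde\kappa).$$

The last product has $L^1$ norm $O(v)$ and supremum $O(v\delta^{-d})$. Lemma 4.1 therefore gives $\|G\Gamma\|_\infty\le Cv^2$. Also,

$$\mu^h(\Gamma)=\mu^h\big(\kappa(2U-\kappa)\big)+O(1)=p(y)\int\kappa(2U-\kappa)+o(v).\tag{4.11}$$

In particular $\mu^h(\Gamma)\le Cv$, and (4.2) yields

$$\mathbb E_x\big|\langle\mathcal M\rangle_n-n\mu^h(\Gamma)\big|^2\le C(nv^3+v^4)=o(n^2v^2).$$

Suppose we know that $\mu^h(\Gamma)=S^2+o(v)$. Then the bracket of $\mathcal M/(S\sqrt n)$ at time $n$ tends to $1$ in $L^2$, and its increments are bounded by $C\sqrt{v/n}\to0$. These two conditions imply convergence to $\mathcal N(0,1)$ (Hall and Heyde (1980), Corollary 3.1). Moreover $\mathbb E\mathcal M_n=0$, $\mathbb E\mathcal M_n^2\sim nS^2$ and $v=o(S\sqrt n)$. Both assertions follow.

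*Step 2: freezing the coefficients.* Let $\bar Pf(x)=\int_{\mathbb R^d}g(x,z)f(z)\,dz$, and let $P_y$ be convolution with $\gamma_{ha(y)}$. Take $\chi\in C_c^\infty(D)$ equal to one near $y$. Fix $t_*\in(0,\frac12]$ and set

$$N=\lceil t_*/h\rceil,\qquad \kappa_j=P_y^j\kappa,\qquad t_j=\sqrt{\delta^2+(j+1)h},\qquad u=\chi\sum_{j<N}\kappa_j.$$

We claim that, for $j<N$, the function $e_j=\bar P(\chi\kappa_j)-\chi\kappa_{j+1}$ satisfies

$$|e_j(x)|\le Ch\,t_j^{-d-1}e^{-|x-y|/(2t_j)}.\tag{4.12}$$

If $j\ge1$ or $\delta\ge\varepsilon$, then $|\nabla^i\kappa_j(x)|\le Ct_j^{-d-i}e^{-|x-y|/t_j}$ for $i\le2$. To see this, differentiate $\kappa$ when $\delta^2\ge jh$, and the Gaussian otherwise. Gaussian interpolation gives

$$(\bar P-P_y)f(x)=h\int_0^1\mathbb E\Big[\Big(b(x)\cdot\nabla f+\tfrac12\big(a(x)-a(y)\big):\nabla^2f\Big)(Z_\lambda)\Big]d\lambda,$$

where $Z_\lambda\sim\mathcal N\big(x+\lambda hb(x),\,h(\lambda a(x)+(1-\lambda)a(y))\big)$. For $f=\chi\kappa_j$ this obeys (4.12), since $|a(x)-a(y)|\le C|x-y|$ and $t_j\ge\varepsilon$. The commutator

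$$P_y(\chi\kappa_j)(x)-\chi P_y\kappa_j(x)=\mathbb E\big[(\chi(Z_0)-\chi(x))(\kappa_j(Z_0)-\kappa_j(x))\big]+O(h)\kappa_j(x)$$

obeys the same bound.

If $j=0$ and $\delta<\varepsilon$, then $\chi\kappa=\kappa$. In this case (4.12) follows by integrating against $|\kappa(z)|$ the estimate

$$\big|g(x,z)-\chi(x)\gamma_{ha(y)}(z-x)\big|\le C(\varepsilon+|x-y|)\,\varepsilon^{-d}e^{-c|x-z|^2/h}.$$

This proves the claim.

Lemma 4.1, applied at the scale $t_j\in[\varepsilon,1]$, gives $\|Ge_j\|_\infty\le C\psi(t_j)/t_j$. Also $\|u\|_\infty\le Cv$. Since $u$ vanishes near $\partial D$, we have $(P-\bar P)u=O(e^{-c/h}v)$. Apply $G$ to the identity $u-\bar Pu=\kappa-\chi\kappa_N-\sum_{j<N}e_j$ and compare the resulting sum with an integral. Uniformly on $\bar D$,

$$U=u-\mu^h(u)+G(\chi\kappa_N)+O\Big(\frac1h\int_\delta^{t_{N-1}}\psi(t)\,dt\Big)+o(v),\qquad |\mu^h(u)|\le CN.\tag{4.13}$$

The constants here do not depend on $t_*$.

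*Step 3: the case $d\ge2$.* Take $t_*=\frac12$. Then $\|\kappa_N\|_\infty\le C$, $1/h=o(v)$ and $\int_\delta^1\psi=o(\psi(\delta))$. Hence $U=u+o(v)$. By Plancherel's formula,

$$\int\kappa(2u-\kappa)=\frac1{(2\pi)^d}\int|\hat K(\delta\xi)|^2\Big(2\sum_{j<N}e^{-jh\,\xi\cdot a(y)\xi/2}-1\Big)d\xi.$$

Removing $\{|\xi|<1\}$, and then completing the geometric series, changes this by $O(1/h)$. By (4.11), $\mu^h(\Gamma)=S^2+o(v)$.

*Step 4: the case $d=1$.* The function $\chi\kappa_N$ converges uniformly to $f_*=\chi\,\gamma_{t_*a(y)}(\cdot-y)$. Since $(ap)'=2bp$, the conditions

$$\tfrac12(ap\,\phi_*')(x)=-\int_{\inf D}^x\big(f_*-\mu(f_*)\big)p,\qquad \mu(\phi_*)=0,$$

define a test function with $-\mathcal L\phi_*=f_*-\mu(f_*)$. By (2.3) and Lemma 4.1, $hG(\chi\kappa_N)\to\phi_*$ uniformly.

Moreover $\|u-\kappa\|_\infty\le C\sum_{1\le j<N}t_j^{-1}\le C\sqrt{t_*}/h$. Thus (4.11) and (4.13) give

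$$\mu^h(\Gamma)=\frac{p(y)}\delta\int K^2+\frac{2p(y)\phi_*(y)+O(\sqrt{t_*})}h+o(v).$$

As $t_*\to0$, $\frac12ap\,\phi_*'$ converges boundedly and almost everywhere to $-p(y)\Theta$. Therefore

$$\phi_*(y)=-\int_D\phi_*'\Theta\longrightarrow2p(y)\int_D\frac{\Theta^2}{ap}.$$

Letting first $h,\delta\to0$ and then $t_*\to0$, we obtain $\mu^h(\Gamma)=S^2+o(v)$. ∎

## 5. Explicit examples.

Consider normally reflected Brownian motion in the unit ball, with $d\ge2$. Here $p$ is constant, $r=1-|x|$, $J=(1-r)^{d-1}$ and $\theta=0$. Hence $q_1=-(d-1)p\,\Lambda_1$.

**The orders $h$ and $\sqrt h$ are attained.** By uniqueness $p^h$ is radial, and therefore so is every $p_k$. Since $M_{2j}=(\Delta/2)^j/j!$, (3.5) shows inductively that each $p_k$ is harmonic, hence constant. We have $\int_0^\infty\Lambda_1=\frac12\hat\Lambda_1(0)=\frac14$ and $\int_Dp_2=-\langle q_1\rangle$. It follows that

$$\frac{p^h(y)}p=\begin{cases}1+\dfrac{d(d-1)}4\,h+O(h^{3/2})&\text{for fixed }y\in D,\\[2mm] 1-(d-1)\,|\zeta(\tfrac12)|\sqrt{\dfrac h{2\pi}}+O(h)&\text{for }y\in\partial D.\end{cases}\tag{5.1}$$

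In particular, the term $h^2$ in (1.6) cannot be improved.

**The boundary term of Theorem 4.7 is needed.** Take $y\in\partial D$ and start from the uniform density on $D\cap B(y,\delta)$. Add a function of size $O(\delta^{-d})$, supported in $B(y',\delta)$, that restores the moment conditions (4.4). If $\sqrt h\ll\delta\ll1$, (3.9) shows that the bias of this weight has exact order $h/\delta$, because $\int_0^\infty\Lambda_1\neq0$.

**Half-integer powers occur inside the domain.** Let $d=3$. We show that $p_3>0$, so that extrapolation in integer powers of $h$ would not suffice for Theorem 4.8.

Take $f=|x|^2/2+f_0$, where $f_0$ is smooth on $\mathbb R^3$ and equals $1/|x|$ for $|x|\ge\frac12$. The function $\bar Pf_0-f_0=\frac12\int_0^he^{t\Delta/2}\Delta f_0\,dt$ has integral $-2\pi h$ and is exponentially small outside $B(0,\frac34)$. On that ball, $p^h=p^h(0)$ up to every power of $h$. With $O_h=(|Y|-1)_+$, we have $f(X^h_1)-f(Y)=2O_h^3+O(O_h^5)$. In the stationary regime it follows that

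$$2\pi h\,p^h(0)=\tfrac32h+2\,\mathbb EO_h^3+O(h^3).$$

Here $H_1(z,z')=\varphi'(z-z')$, and at $r=\varepsilon z'$ we have $Jp^h=p\big(1-2\varepsilon(z'+\Lambda_1(z'))\big)+O(h(1+z'^2))$. Lemma 2.4 gives $\mathbb EO_h^3=4\pi ph^2\big(\frac38+\varepsilon I+O(h)\big)$, where

$$I=\int_0^\infty z^3(\varphi-\varphi_1)(z)\,dz-2\int_0^\infty\!\!\int_0^\infty z^3\varphi(z+z')\Lambda_1(z')\,dz\,dz'.$$

The first integral equals $\frac65\varphi(0)$. Since $\hat\Lambda_1\ge0$, we have $|\Lambda_1|\le\Lambda_1(0)$. The second term is thus at most $\frac34|\zeta(\frac12)|\varphi(0)<1.1\,\varphi(0)$ in absolute value. Hence $I>0$ and

$$p^h(0)=p\big(1+\tfrac32h+4Ih^{3/2}+O(h^2)\big).$$

This also recovers the coefficient of $h$ in (5.1).

**A model with drift.** The simulations of Cattiaux, León and Prieur (2017) use $\sigma=\mathrm{Id}$ and $b(x)=-\beta_0x/(1+|x|^2)$ in a centred disc, with normal reflection. If the radius is $\varrho$, then $p\propto(1+|x|^2)^{-\beta_0}$, $J=1-r/\varrho$ and $\theta=0$. On the boundary, (3.12) becomes

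$$\frac{p^h}p=1+|\zeta(\tfrac12)|\Big(\frac{2\beta_0\varrho}{1+\varrho^2}-\frac1\varrho\Big)\sqrt{\frac h{2\pi}}+O(h).$$

## 6. Conclusions.

For smooth uniformly elliptic models, the asymptotic error of the kernel estimator is now known at every interior point, and its fluctuations are Gaussian. At the boundary the invariant density of the scheme is in general accurate only to order $\sqrt h$. An estimator that avoids the boundary layer recovers order $h$, and extrapolation then gives mean square error $O(n^{-1+\eta})$ at every point of $\bar D$.

We have not proved a central limit theorem at boundary points, nor tracked how the constants depend on the dimension and on the orders $m$ and $\ell$. Degenerate diffusions and domains with corners are not covered.
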